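\documentclass[aps,physrev,onecolumn]{revtex4-2}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{fact}{Fact}
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{defn}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\ent}{\mathsf{H}}
\newcommand{\df}{\mathsf{d}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Learning non-solvable stabilizers transversally:\\ Round lower bounds for the mixed-state StateHSP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bell sampling is transversal: it measures several copies of a state jointly at each site, and never couples different sites. Transversal algorithms now exist for some non-abelian, nilpotent symmetry groups. We prove an unconditional obstruction for every non-solvable finite group $G$. A transversal algorithm that identifies a hidden subgroup of $G^N$ from coset states, using $r$ rounds of classical communication and no shared entanglement, needs $\exp(N^{1/(Cr)}/(Cr))$ copies, where $C$ depends only on $G$. Polynomially many copies therefore require $\Omega(\log N/\log\log N)$ rounds. The hard states are mixed. Each site may use unlimited memory and time, and may entangle all of its copies. With no limit on rounds we prove a weaker statement: on the maximally mixed input, finding a set of copies on which the group acts commutatively takes $N^{\Omega(\log N/\log\log N)}$ copies.
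\end{abstract}

\maketitle

\section{Introduction}

The state hidden subgroup problem (StateHSP) asks for the symmetry group of a quantum state, given copies of the state \cite{BGW,HEC}. We use its mixed-state form.

\begin{defn}[Mixed-state StateHSP]
Let $R$ be a unitary representation of a finite group $\Gamma$. We receive copies of a density matrix $\rho$. For an unknown $H\le\Gamma$, it satisfies $R(h)\rho=\rho$ for $h\in H$ and $|\tr R(g)\rho|\le1-\varepsilon$ for $g\notin H$. The task is to find $H$.
\end{defn}

For the right regular representation, the \emph{coset state} $\rho_H=|\Gamma|^{-1}\sum_{h\in H}R(h)$ is an instance with $\varepsilon=1$. It is the input of the standard method for the ordinary hidden subgroup problem (HSP).

An on-site symmetry of $N$ sites has $\Gamma=G^N$ for a fixed group $G$. Pauli stabilizers are the basic example, and Bell sampling learns them \cite{Montanaro}. Lee, Gross, Fukami and Jiang \cite{LGFJ} solved a non-abelian case, with $G$ the dihedral group $\mathcal D_4$ of order $8$. They measure the center, use the outcomes to select sets of copies on which the group acts commutatively, and Fourier sample those sets. Epperly, Lee and Surti \cite{ELS} extended this approach to a large family of nilpotent groups, and asked what lies beyond them.

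Bell sampling and the algorithm of Ref.~\cite{LGFJ} are \emph{transversal}. Their gates couple different copies of one site, and different sites interact only through a few rounds of classical feed-forward. How far can such algorithms go? Known lower bounds do not say. They restrict how many copies are entangled, or which measurements are made, and a transversal algorithm need respect neither restriction.

\subsection*{Outline of work}

We show that no non-solvable $G$ admits a constant-round transversal algorithm using polynomially many coset states (Theorem~\ref{thm:all}). The reason is an uncertainty relation. If the final round reveals a symmetry, then the earlier rounds must already have revealed something about its commutators. In a non-solvable group this regress never ends.

Section~\ref{sec:setup} defines the model, and Sec.~\ref{sec:prelim} fixes notation. Section~\ref{sec:main} states the theorems and derives them from four propositions, which are proved in Sec.~\ref{sec:proofs}. Section~\ref{sec:many} removes the bound on rounds, for the narrower task of abelianization.

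\section{Setup}\label{sec:setup}

\subsection{Problem and motivation}

\begin{defn}[Transversal protocol]
The input is $M\ge3$ copies of a state on $N$ sites. Site $n$ holds its part of every copy and any number of private ancillas. The sites share no other entanglement. In a \emph{move}, one site applies an arbitrary instrument with finitely many outcomes to everything it holds, and announces the outcome. The instrument may depend on all earlier outcomes. A \emph{round} consists of one move by each site, in the order $1,\dots,N$. The list of outcomes is the \emph{transcript}.
\end{defn}

A layer of simultaneous local measurements is a special case of a round. Our hard instances come from the following decision problem.

\begin{defn}[Random stabilizer problem]
Let $R$ be a unitary representation of $G$, and let $h_1,\dots,h_N$ be independent, uniformly random involutions of $G$. Distinguish copies of the maximally mixed state from copies of
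\begin{equation}\label{eq:rhoh}
\rho_h\propto I+R(h_1)\otimes\cdots\otimes R(h_N).
\end{equation}
The \emph{advantage} of a protocol is the total variation distance between its two transcript distributions, averaged over $h$.
\end{defn}

\textit{(a) Stabilizer learning -- } Let $G=A_5$ be the rotation group of the icosahedron, acting identically on two qubits per site. Then Eq.~\eqref{eq:rhoh} has one doubled stabilizer, whose axis at each site is one of $15$ possibilities. This is the icosahedral counterpart of the $T$-conjugated stabilizers of Ref.~\cite{LGFJ}.

\medskip
\textit{(b) The HSP -- } If $R$ is regular, $\rho_h$ is the coset state of $\{e,h\}$. An unrestricted measurement then needs only $O(N)$ copies, since the supports of all the $\rho_h^{\otimes M}$ span at most a fraction $|G|^N2^{-M}$ of the dimensions.

\subsection{Connection to previous algorithms and lower bounds}

For nilpotent groups, transversality costs only a polynomial factor. We record this for comparison. The method is that of Refs.~\cite{II,LGFJ,ELS}.

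\begin{prop}[Nilpotent groups need few rounds]\label{prop:nil}
Let $G$ be a fixed nilpotent group of class $c$. A $c$-round transversal protocol on $O(N^c)$ coset states decides, with high probability, whether $H\le G^N$ is trivial.
\end{prop}

\begin{proof}
Let $1=Z_0<\dots<Z_c=G$ be the upper central series. Before round $i$ we hold disjoint bundles of copies, on each of which $Z_{i-1}^N$ acts trivially. Initially these are single copies. In round $i$ the sites measure the character of $(Z_i/Z_{i-1})^N$ on each bundle. This commutes with the action of $G^N$ on the bundle.

In an abelian group $A$ of exponent $q$, any sequence of more than $q(1+\log|A|)$ elements has a nonempty zero-sum subsequence \cite[Thm.~1.1]{AGP}. So we can merge $O(N)$ bundles at a time to form those of the next round. Starting from $O(N^c)$ copies, every round has at least a large constant times $N$ bundles.

If $H$ is trivial, each bundle is maximally mixed on a multiple of the regular representation of $(G/Z_{i-1})^N$. The characters are then independent and uniform, and with high probability they generate the dual group in every round. Otherwise some $h\in H$ lies in $Z_i^N\setminus Z_{i-1}^N$ for some $i$. All characters of round $i$ are trivial on $h$, so they fail to generate.
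\end{proof}

With operations across sites, Friedl et al.\ \cite{FIMSS} solve the HSP on $G^N$ in polynomial time for every fixed solvable $G$. For a class of groups that includes non-solvable ones, Alagic, Moore and Russell \cite{AMR} find hidden involutions in time $2^{O(\sqrt{N\log N})}$.

The closest lower bound is due to Hallgren et al.\ \cite{HMRRS}. For suitable $G$, a measurement must act jointly on $\Omega(N)$ coset states to be useful. Their measurements are unrestricted across sites and limited across copies, and ours are the reverse. Moore, Russell and \'Sniady \cite{MRS} treat highly entangled measurements for graph isomorphism, but only those built from a Clebsch--Gordan sieve. We know of no earlier superpolynomial bound for the HSP that allows arbitrary measurements across all copies at each site.

Our induction has the shape of round elimination in communication complexity \cite{MNSW}. Other borrowed ideas are credited where they appear.

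\section{Representation preliminaries}\label{sec:prelim}

Logarithms are natural. The letter $C$ denotes constants that depend only on $G$ and $R$, and may change from line to line.

\medskip
\textit{Posterior states -- } A partial transcript $\tau$ corresponds to a product POVM element $\bigotimes_nE_n(\tau)$. Put $\sigma_n(\tau)=E_n(\tau)/\tr E_n(\tau)$. Unless stated otherwise, $\tau$ is drawn by running the protocol on the \emph{maximally mixed} input.

A move by site $n$ splits $E_n$ into a sum and leaves the other factors unchanged. Hence, for every set $B$ of sites,
\begin{equation}\label{eq:mart}
\textstyle\bigotimes_{n\in B}\sigma_n\quad\text{is a martingale.}
\end{equation}

\textit{Syndromes -- } Let $A$ be abelian, with dual group $\hat A$, and let $\phi:A\to G$ be a homomorphism. Then $A^M$ acts on the $M$ copies of a site through $R\circ\phi$. Fourier sampling this action gives an element of $\hat A^M$, which we call the \emph{syndrome}.

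Given homomorphisms $(\phi_n)_{n\in B}$, the syndrome of $B$ is defined by the tensor product action. It is the sum of the syndromes of the sites. We evaluate syndromes in the states $\sigma_n$, so these summands are independent given $\tau$ and $(\phi_n)$. Syndromes are a tool of the analysis, and the protocol need not measure them.

\medskip
\textit{Deficiency -- } For a random variable $Y$ in a finite abelian group $V$, let $\df(Y)=\log|V|-\ent(Y)$, where $\ent$ is the Shannon entropy. Adding an independent variable cannot increase $\df$.

Let $\cP$ be a distribution on homomorphisms $A\to G$. Draw the $\phi_n$ from $\cP$, independently of each other and of the transcript. For a fixed protocol, define
\begin{equation}
\Delta_t(\cP,m)=\max_{|B|\ge m}\ \E\,\df(\text{syndrome of $B$ after $t$ rounds}).
\end{equation}
The deficiency is computed for fixed $\tau$ and $(\phi_n)$, and then averaged. Thus $\Delta_t(\cP,m)$ bounds what $t$ rounds reveal about the total syndrome of $m$ sites.

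\medskip
\textit{Test subgroups -- } A \emph{test subgroup} is a subgroup $K=\langle a,b\rangle\le G$ with the following properties:
\begin{enumerate}
\item $a$ has prime order $p$, and some automorphism of $K$ maps $a$ to $b$.
\item $A=[K,K]$ is abelian and nontrivial.
\end{enumerate}
Let $\iota:K\to G$ be a uniformly random automorphism of $K$, followed by conjugation by a uniformly random element of $G$. We write $\cP^K_A$ for the law of $\iota|_A$, and $\cP^K_g$ for the law of $\iota|_{\langle g\rangle}$. Note that $\iota(a)$ and $\iota(b)$ have the same law.

The main example is the following. Let $a$, of prime order $p$, normalize an elementary abelian $q$-group $A$ with $q\neq p$, acting irreducibly and nontrivially. Put $b=\alpha a\alpha^{-1}$ for some $\alpha\in A\setminus\{e\}$. Then $K=A\langle a\rangle$ is a test subgroup, which we call \emph{affine}.

In this case $A$ can be identified with a field $\F=\F_q(\zeta)$, on which $a$ acts by a primitive $p$-th root of unity $\zeta$. For all $\mu\in\F^\times$ and $j\ge0$, there is an automorphism of $K$ given by
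\begin{equation}\label{eq:aut}
x\mapsto\mu x^{q^j}\quad(x\in\F),\qquad a\mapsto a^{q^j}.
\end{equation}

\section{Main theorem and supporting results}\label{sec:main}

A \emph{minimal simple group} is a finite non-abelian simple group whose proper subgroups are solvable. The smallest is $A_5$.

\begin{thm}[Random stabilizers]\label{thm:main}
Let $G$ be a minimal simple group and $R$ a nontrivial unitary representation. There is a constant $C$ such that, for all $r\ge1$, $M\ge3$ and
\begin{equation}
N\ge(Cr\log M)^{Cr},
\end{equation}
every $r$-round transversal protocol on $M$ copies has advantage at most $1/M$ in the random stabilizer problem.
\end{thm}

\begin{thm}[All non-solvable groups]\label{thm:all}
For every non-solvable finite group $G$ there is a constant $C$ with the following property. An $r$-round transversal protocol that identifies every $H\le G^N$ from $M$ coset states, with probability at least $3/4$, must have
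\begin{equation}
M\ge\exp\!\left(\frac{N^{1/(Cr)}}{Cr}\right).
\end{equation}
In particular, $M=\mathrm{poly}(N)$ forces $r=\Omega(\log N/\log\log N)$.
\end{thm}

\textit{A round can be traded for a commutator -- } This is the central step.

\begin{prop}[Round elimination]\label{prop:elim}
For every test subgroup $K$, all $t,m\ge1$ and all $\Lambda\ge\log M$,
\begin{equation}
\Delta_t(\cP^K_a,\,C\Lambda^2m)\le CM\,\Delta_{t-1}(\cP^K_A,m)+e^{-\Lambda}.
\end{equation}
\end{prop}

\textit{Cyclic subgroups suffice -- } The left side above concerns a cyclic group, while $A$ may have higher rank. In order to iterate we must return to a cyclic group.

\begin{prop}[Rank reduction]\label{prop:rank}
For every affine test subgroup $K$, all $\alpha\in A\setminus\{e\}$, $t\ge0$, $m\ge1$ and $\Lambda\ge\log M$,
\begin{equation}
\Delta_t(\cP^K_A,\,(C\Lambda)^Cm)\le C\,\Delta_t(\cP^K_\alpha,m)+e^{-\Lambda}.
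\end{equation}
\end{prop}

We must also pass from the distribution attached to one test subgroup to that of the next.

\begin{prop}[Thinning]\label{prop:thin}
Let $\cP,\cP'$ be fixed distributions on homomorphisms into $G$ from an abelian subgroup of $G$, with $\operatorname{supp}\cP'\subseteq\operatorname{supp}\cP$. For $t\ge0$, $m\ge1$ and $\Lambda\ge\log M$,
\begin{equation}
\Delta_t(\cP,\,C\Lambda m)\le\Delta_t(\cP',m)+e^{-\Lambda},
\end{equation}
where $C$ may also depend on $\cP$ and $\cP'$.
\end{prop}

\textit{The commutators never run out -- } This is where non-solvability enters.

\begin{prop}[Endless chains]\label{prop:chain}
A minimal simple group has one conjugacy class of involutions. It contains an infinite sequence of affine test subgroups $K_i=A_i\langle a_i\rangle$, $i\ge0$, with repetitions allowed, such that $a_0$ is an involution and $a_{i+1}\in A_i$.
\end{prop}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
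Since $G$ is non-abelian simple and $R$ is nontrivial, no $g\ne e$ acts as a scalar. So there is a constant $\beta<1$ with $|\tr R(g)|\le\beta\dim R$ for all $g\neq e$.

Take the chain of Prop.~\ref{prop:chain} and write $\cP_i=\cP^{K_i}_{a_i}$. Before the first round, the $M$ coordinates of a syndrome are independent. On $m$ sites, the nontrivial Fourier coefficients of each coordinate are at most $\beta^m$ in absolute value. Bounding relative entropy by the $\chi^2$ divergence gives, for $\Lambda\ge\log M$,
\begin{equation}\label{eq:start}
\Delta_0(\cP_i,m)\le CM\beta^{2m}\le e^{-\Lambda}\qquad\text{when }m\ge C\Lambda .
\end{equation}

A homomorphism drawn from $\cP_{i+1}$ sends $a_{i+1}$ to a conjugate of one of its nontrivial powers. By Eq.~\eqref{eq:aut}, every such image also occurs under $\cP^{K_i}_{a_{i+1}}$. We may therefore apply Props.~\ref{prop:elim}, \ref{prop:rank} and \ref{prop:thin} in turn, which gives
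\begin{equation}
\Delta_t(\cP_i,(C\Lambda)^Cm)\le CM\big(\Delta_{t-1}(\cP_{i+1},m)+e^{-\Lambda}\big).
\end{equation}
The constants are uniform in $i$, because $G$ is finite. Iterating $r$ times and using Eq.~\eqref{eq:start}, we find
\begin{equation}
\Delta_r\big(\cP_0,(C\Lambda)^{C(r+1)}\big)\le(2CM)^re^{-\Lambda}\le M^{-4}
\end{equation}
for a suitable $\Lambda=O(r\log M)$. Under $\cP_0$ the image of $a_0$ is a uniformly random involution. By the hypothesis on $N$, the bound applies to each half of the sites.

It remains to turn this into a bound on the advantage. Let $W=W_1+W_2\in\Z_2^M$ be the syndrome of $h$, split into the contributions of the two halves. Given $\tau$ and $h$, let $W_j$ have density $f_j$ relative to the uniform distribution, and total variation distance $\delta_j$ from it. Since $f_1f_2\ge\min(f_1,1)+\min(f_2,1)-1$,
\begin{equation}
2^M\Pr[W=0\mid\tau,h]\ge1-\delta_1-\delta_2 .
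\end{equation}
The state $\rho_h^{\otimes M}$ is the normalized projector onto $W=0$, and $2^M\Pr[W=0\mid h]\le(1+\beta^N)^M$. So the likelihood ratio of $\tau$ is
\begin{equation}
\mathcal L=\frac{\Pr[W=0\mid\tau,h]}{\Pr[W=0\mid h]}\ge1-\delta_1-\delta_2-M\beta^N .
\end{equation}
The advantage equals $\E(1-\mathcal L)_+$. By Pinsker's inequality it is at most $\sqrt2M^{-2}+M\beta^N\le1/M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Choose $G_2\trianglelefteq G_1\le G$ such that $\bar G=G_1/G_2$ is non-solvable of least possible order. Then $\bar G$ is minimal simple. Given a coset state over $\bar G^N$, let each site apply the isometry
\begin{equation}
|xG_2\rangle\mapsto|G_2|^{-1/2}\sum_{y\in G_2}|gxy\rangle,
\end{equation}
with a fresh, uniformly random $g\in G$ that it then forgets. This turns the coset state of $H\le\bar G^N$ into the coset state, over $G^N$, of the preimage of $H$ in $G_1^N$. A protocol for $G$ thus has advantage at least $1/2$ in the random stabilizer problem for the regular representation of $\bar G$. Theorem~\ref{thm:main} gives $N<(Cr\log M)^{Cr}$.
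\end{proof}

Suppose the sites are grouped into $k$ processors, with arbitrary operations inside each. Theorem~\ref{thm:all} still holds with $k$ in place of $N$: hide the subgroup on one site per processor, and make the other sites maximally mixed. For constant $r$, polylogarithmically many processors already force superpolynomially many copies.

A single elimination step also shows that the feed-forward in Ref.~\cite{LGFJ} cannot be dispensed with on mixed inputs.

\begin{cor}[$T$-conjugated stabilizers need a second round]
Let $R$ be the doubled representation of $\mathcal D_4$ from Ref.~\cite{LGFJ}, and let the $h_n$ in Eq.~\eqref{eq:rhoh} be independent random reflections. A one-round transversal protocol with advantage $1/2$ needs $2^{\Omega(\sqrt N)}$ copies.
\end{cor}

\begin{proof}
Two non-conjugate reflections $a,b$ make $K=\mathcal D_4$ a test subgroup, and $\iota(a)$ is a uniformly random reflection. The generator of $A$ acts as $-Z\otimes Z$, so $\Delta_0(\cP^K_A,1)=0$. Proposition~\ref{prop:elim} gives $\Delta_1(\cP^K_a,C\log^2M)\le M^{-4}$. Reflections are traceless, so $\Pr[W=0\mid h]=2^{-M}$. We conclude as in the proof of Theorem~\ref{thm:main}.
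\end{proof}

\section{Proofs}\label{sec:proofs}

\subsection{A round can be traded for a commutator}

\subsubsection{An operator inequality}

The first lemma bounds every linear combination of a family of unitaries by one fixed operator. It is akin to the commutation-graph bounds for Pauli operators \cite{HO}, but holds for arbitrary unitaries.

\begin{lem}\label{lem:op}
Let $(u_i)$ be a finite family of unitaries, with the index $i$ drawn from a distribution $\varpi$. For independent indices $i,j,k,l$, set
\begin{equation}\label{eq:word}
\Theta=\E\big[u_j^\dagger u_i\;u_k^\dagger u_j\;u_l^\dagger u_k\;u_i^\dagger u_l\big].
\end{equation}
Then $\Theta\ge0$. For all complex coefficients $c_i$ and all unit vectors $\psi$, the operator $F=\E[c_iu_i]$ satisfies
\begin{equation}
\|F\psi\|^8\le\big(\E|c_i|^2\big)^4\,\langle\psi|\Theta|\psi\rangle .
\end{equation}
\end{lem}

\begin{proof}
The operator $X=\sum_{i,j}\sqrt{\varpi_i\varpi_j}\,|i\rangle\langle j|\otimes u_j^\dagger u_i$ is Hermitian, and $\Theta$ is the partial trace of $X^4$ over the index register. Normalize so that $\E|c_i|^2=1$, and let $\xi=\sum_i\sqrt{\varpi_i}\,\bar c_i|i\rangle$. Then $\|F\psi\|^2=\langle\xi,\psi|X|\xi,\psi\rangle$. By Jensen's inequality its fourth power is at most $\langle\xi,\psi|X^4|\xi,\psi\rangle\le\langle\psi|\Theta|\psi\rangle$.
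\end{proof}

If the $u_i$ represent elements of a group, the word in Eq.~\eqref{eq:word} lies in its commutator subgroup.

\subsubsection{An uncertainty relation}

Fix a test subgroup $K$ and a finite-dimensional unitary representation of $K^M$. Let $\sigma_v$ be a state indexed by a finitely supported random variable $v$, and put $\sigma=\E\sigma_v$. Let $x_a,x_b\in\Z_p^M$ be the syndromes of $\langle a\rangle$ and $\langle b\rangle$ in $\sigma_v$. Let $z$ be the syndrome of $A$ in $\sigma$.

For a random $Y\in\Z_p^M$ independent of all of these, define the \emph{losses}
\begin{equation}
\lambda_a(Y)=\ent(Y+x_a\mid v)-\ent(Y),\qquad\lambda_b(Y)=\ent(Y+x_b\mid v)-\ent(Y).
\end{equation}
Each is the nonnegative amount of deficiency that $Y$ loses, on average, when the syndrome is added to it.

\begin{lem}\label{lem:unc}
For every $U\subseteq\{1,\dots,M\}$,
\begin{equation}\label{eq:unc}
p^{-8}|U|\le4\lambda_a(Y)+4\lambda_b(Y)+8\,\ent(Y_U\mid Y_{U^c})+\df(z).
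\end{equation}
\end{lem}

\begin{proof}
Fix $\delta>0$ and take $k$ independent repetitions of the whole experiment. Bold symbols denote $k$-tuples, and all limits are as $k\to\infty$. Put $V=\Z_p^{kM}$, $\omega=e^{2\pi i/p}$ and $\eta=\ent(Y_U\mid Y_{U^c})$. We also write $U$ for the corresponding $k|U|$ coordinates of $V$.

\emph{A Fourier distribution.} Let $f$ be the probability mass function of $\mathbf Y$, set to zero outside the typical set
\begin{equation}
\Pr[y]\le e^{-k(\ent(Y)-\delta)},\qquad\Pr[y_U\mid y_{U^c}]\ge e^{-k(\eta+\delta)} .
\end{equation}
Its total mass tends to $1$. Let $\hat f(s)=\sum_yf(y)\omega^{s\cdot y}$, and define the probability distribution $\varpi(s)=|\hat f(s)|^2/(|V|\sum_yf(y)^2)$. Each value of $y_{U^c}$ has at most $e^{k(\eta+\delta)}$ extensions in the support of $f$. Parseval's identity on $U^c$ and the Cauchy--Schwarz inequality on $U$ therefore bound the marginal:
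\begin{equation}\label{eq:marg}
\varpi(s_U)\le e^{k(\eta+\delta)}\,p^{-k|U|}.
\end{equation}

\emph{Two filters.} For each $\mathbf v$, let $\mathcal W$ be the set of $w\in V$ with
\begin{equation}
\Pr[\mathbf Y+\mathbf x_a=w\mid\mathbf v]\ge e^{-k(\ent(Y)+\lambda_a+\delta)} .
\end{equation}
Let $F_a$ be the operator that acts on the eigenspace with $\langle a\rangle$-syndrome $x$ as the scalar $\sum_yf(y)1_{\mathcal W}(x+y)$. Then $0\le F_a\le I$. By the law of large numbers, $\E\tr(\sigma_{\mathbf v}F_a)\to1$.

Write $a^s\in K^{kM}$ for the element with coordinates $a^{s_j}$, and identify it with its representing operator. It acts on syndrome $x$ as $\omega^{s\cdot x}$. Expanding $1_{\mathcal W}(w)=\sum_sg(s)\omega^{s\cdot w}$, we get
\begin{equation}
F_a=\sum_s\hat f(s)g(s)\,a^s=\E_{s\sim\varpi}[c_a(s)\,a^s],\qquad c_a=\hat fg/\varpi .
\end{equation}
Since $\sum_s|g(s)|^2=|\mathcal W|/|V|$,
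\begin{equation}
\E_\varpi|c_a|^2\le|\mathcal W|\sum_yf(y)^2\le e^{k(\lambda_a+2\delta)} .
\end{equation}
Define $F_b$ in the same way, with the same $f$ and $\varpi$, and put $F=F_aF_b$. Then $\|F\|\le1$. For every vector $\psi$ we have $\|(I-F)\psi\|\le\|(I-F_a)\psi\|+\|(I-F_b)\psi\|$. Using $(I-F_a)^2\le I-F_a$, and likewise for $b$, we obtain
\begin{equation}\label{eq:fix}
\E\big\|F\sigma_{\mathbf v}^{1/2}\big\|_2\to1 .
\end{equation}

\emph{A set that does not depend on $\mathbf v$.} Apply Lemma~\ref{lem:op} to the unitaries $a^sb^{s'}$, with $s,s'$ drawn independently from $\varpi$. The coefficients of $F$ depend on $\mathbf v$, but $\Theta$ does not. Let $Q$ be the spectral projector onto $\Theta\le\theta$, where
\begin{equation}
\theta=e^{-k(4\lambda_a+4\lambda_b+17\delta)} .
\end{equation}
The lemma gives $\|FQ\|^8\le e^{-k\delta}$. Together with Eq.~\eqref{eq:fix}, this implies
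\begin{equation}\label{eq:mass}
\tr\big[\sigma^{\otimes k}(I-Q)\big]\to1 .
\end{equation}
The operator $\Theta$ is an average of elements of $A^{kM}$, so it is a nonnegative function $\Theta(\mathbf z)$ of the $A$-syndrome. Equation~\eqref{eq:mass} says that $\mathbf z$ lies in the set $\{\Theta>\theta\}$ with probability tending to $1$.

\emph{This set is small.} The mean of $\Theta$ over a \emph{uniform} syndrome is the probability that the word in Eq.~\eqref{eq:word} is the identity of $K^{kM}$. Each coordinate of the word depends on eight exponents in $\Z_p$. At least one choice of exponents makes it nontrivial: if the four unitaries are $a,b,e,e$ in that coordinate, the word is $b^{-1}aba^{-1}\ne e$. Applying Eq.~\eqref{eq:marg} to each of the eight independent samples, the mean is at most
\begin{equation}
e^{8k(\eta+\delta)}(1-p^{-8})^{k|U|}.
\end{equation}
By Markov's inequality, $\{\Theta>\theta\}$ contains at most a fraction $e^{-kD}$ of all syndromes, where
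\begin{equation}
D=p^{-8}|U|-8\eta-4\lambda_a-4\lambda_b-25\delta .
\end{equation}
Since $\mathbf z$ lies in this set with probability $1-o(1)$, we have $k\,\df(z)=\df(\mathbf z)\ge kD-o(k)$. Let $k\to\infty$ and then $\delta\to0$.
\end{proof}

\subsubsection{Amplifying weak deficiency}

Lemma~\ref{lem:unc} is useful only when some coordinates of $Y$ are nearly determined by the others. The deficiency of $Y$ may instead be spread thinly over all coordinates. We concentrate it by repetition, as in the ``plus'' step of channel polarization \cite{Arikan}.

\begin{lem}\label{lem:contract}
There is $\gamma=1/(C\log M)$ such that, for every $Y$,
\begin{equation}
\tfrac12\big(\lambda_a(Y)+\lambda_b(Y)\big)\ge\gamma\,\df(Y)\big(1-2p^8\df(z)\big).
\end{equation}
\end{lem}

\begin{proof}
We may assume $\df(Y)>0$ and $2p^8\df(z)<1$. Put $d_j=\log p-\ent(Y_j\mid Y_{<j})$, so that $\sum_jd_j=\df(Y)$. Comparing with the harmonic series, there is an $\ell\ge1$ for which the $\ell$-th largest value $d_*$ satisfies
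\begin{equation}\label{eq:harm}
\ell d_*\ge\df(Y)/(1+\log M).
\end{equation}
Let $U$ consist of $\ell$ indices with $d_j\ge d_*$.

Take independent copies $Y^1,\dots,Y^L$ of $Y$, and let $\Sigma=(Y^l-Y^1)_{l\le L}$. We apply Eq.~\eqref{eq:unc} to the law of $Y^1$ given $\Sigma$, and average over $\Sigma$. The average loss for $a$ is
\begin{align}
\ent(Y^1+x_a\mid\Sigma,v)-\ent(Y^1\mid\Sigma)
&=\ent(Y^1+x_a,\dots,Y^L+x_a\mid v)-L\,\ent(Y)\nonumber\\
&\le L\lambda_a(Y),
\end{align}
and the same holds for $b$.

To bound the conditional entropy term, fix $j\in U$. Let $\nu$ be the random law of $Y_j$ given $Y_{<j}$. For $w\neq0$ put $B_w(\nu)=\sum_i\sqrt{\nu(i)\nu(i+w)}$. Since $w$ generates $\Z_p$,
\begin{equation}
\max_i|\nu(i)-1/p|\le\sum_i|\nu(i)-\nu(i+w)|\le\sqrt{8(1-B_w(\nu))}.
\end{equation}
Hence $\df(\nu)\le p\sum_i(\nu(i)-1/p)^2\le8p^2(1-B_w(\nu))$. Averaging gives $\E B_w(\nu)\le e^{-d_*/(8p^2)}$.

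The variables $Y^1_{<j}$ and $\Sigma_{\le j}$ determine all the prefixes $Y^l_{<j}$, and they determine $(Y^l_j)_l$ up to a common shift. Let $\nu_l$ be the conditional law belonging to the $l$-th prefix. Using $\log(1+\sum_wt_w)\le\sum_w\sqrt{t_w}$, we find
\begin{equation}
\ent(Y^1_j\mid Y^1_{<j},\Sigma_{\le j})
=\E\log\Big(1+\sum_{w\ne0}\prod_{l=1}^L\frac{\nu_l(Y^l_j+w)}{\nu_l(Y^l_j)}\Big)
\le p\,e^{-Ld_*/(8p^2)} .
\end{equation}
As $d_*\le\log p$, some integer $L\le C/d_*$ makes this at most $p^{-8}/16$. The chain rule then gives $8\,\ent(Y^1_U\mid Y^1_{U^c},\Sigma)\le p^{-8}\ell/2$.

The averaged form of Eq.~\eqref{eq:unc} now reads $p^{-8}\ell/2\le4L(\lambda_a+\lambda_b)+\df(z)$. Since $\ell\ge1$,
\begin{equation}
\lambda_a+\lambda_b\ge\frac{\ell}{8p^8L}\big(1-2p^8\df(z)\big).
\end{equation}
Equation~\eqref{eq:harm} and $L\le C/d_*$ finish the proof.
\end{proof}

\subsubsection{Eliminating the round}

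\begin{proof}[Proof of Prop.~\ref{prop:elim}]
Split the given set of sites into $J$ windows, consecutive in the speaking order, each with at least $m$ sites. Draw an independent embedding $\iota_n$ for each site. Let $y_j$ be the expected deficiency, after round $t$, of the syndrome of $(\iota_n(a))$ on the first $j$ windows. Set $y_0=M\log p$.

Condition on the embeddings, and on the transcript just before window $j$ begins to speak in round $t$. The earlier windows have finished the round, so the law of their total syndrome $Y$ is now fixed. Let $v$ be the rest of the round's transcript, and let $\sigma_v$ be the resulting state of window $j$. By Eq.~\eqref{eq:mart}, $\E\sigma_v$ is the state of that window after round $t-1$.

Apply Lemma~\ref{lem:contract}, with $K^M$ acting on window $j$ through its embeddings, and then remove the conditioning. The tuples $(\iota_n(a))$ and $(\iota_n(b))$ on this window have the same law. They are independent of the transcript and of the other embeddings. So both losses have expectation $y_{j-1}-y_j$. Also $\df(Y)\le M\log p$, and $\E\,\df(z)\le\Delta:=\Delta_{t-1}(\cP^K_A,m)$. Therefore
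\begin{equation}
y_j\le(1-\gamma)y_{j-1}+\gamma\,CM\Delta .
\end{equation}
It follows that $y_J\le e^{-\gamma J}M\log p+CM\Delta$. Taking $J=O(\Lambda^2)$ proves the claim.
\end{proof}

\subsection{Cyclic subgroups suffice}

We use the entropic form of Ruzsa's triangle inequality \cite{Tao}. If $Y$ is independent of the pair $(X,X')$, then
\begin{equation}\label{eq:ruzsa}
\df(Y+X)+\df(Y+X')\le\df(Y)+\df(X-X').
\end{equation}
Indeed, $\ent(Y+X)+\ent(Y+X')\ge\ent(X-X')+\ent(Y+X\mid X-X')\ge\ent(X-X')+\ent(Y)$. The variables $X$ and $X'$ may be dependent.

\begin{proof}[Proof of Prop.~\ref{prop:rank}]
Let $A$ have dimension $k$ over $\F_q$. Let $\nu_0$ be the law of the restriction to $A$ of a uniformly random automorphism of $K$. Let $\nu_{i+1}$ be the law of $E-E'$, for independent $E,E'\sim\nu_i$.

Since $|\F|\ge3$, every element of $\F$ is a difference of two nonzero elements. By Eq.~\eqref{eq:aut}, the support of $\nu_1$ contains all the maps $x\mapsto\mu x^{q^j}$ with $\mu\in\F$. Every $\F_q$-linear map on $\F$ is a sum of $k$ of these. So for some constant $i_0$, the support of $\nu_{i_0}$ is all of $\operatorname{End}(A)$.

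Take disjoint blocks of at least $m$ sites each, with $A$-syndromes $z_1,z_2,\dots$ after round $t$. Write $z\circ E$ for the coordinatewise composition of characters with $E$. Fix an integer $J$, and define
\begin{equation}
e_i=\max\ \E\,\df\Big(\sum_jz_j\circ E_j\Big),\qquad E_j\sim\nu_i\text{ independent}.
\end{equation}
The maximum is over choices of $J^{i_0-i+1}$ blocks, and the deficiency is computed for fixed transcript, embeddings and $E_j$.

Precomposing all the embeddings of a block with one automorphism of $K$ does not change their joint law. So $e_0$ bounds the expected deficiency of the ordinary syndrome $\sum_jz_j$ on $J^{i_0+1}$ blocks. It suffices to bound $e_0$.

First consider $e_{i_0}$. Let $\varphi_1,\dots,\varphi_k$ be a basis of linear functionals on $A$. Except with probability $ke^{-J/C}$, each map $x\mapsto\varphi_l(x)\alpha$ occurs among $E_1,\dots,E_J$. Keep one block for each map and drop the others, which cannot decrease the deficiency. In the basis $(\varphi_l)$, the remaining sum is the list of the $\langle\alpha\rangle$-syndromes of these $k$ blocks. Their deficiencies add, so
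\begin{equation}
e_{i_0}\le k\,\Delta_t(\cP^K_\alpha,m)+CMe^{-J/C}.
\end{equation}

For $i<i_0$, split the blocks into $J$ equal groups. Let $Y$ be the sum over the first $l-1$ groups, and let $y_{l-1}=\E\,\df(Y)$. On group $l$ form $X=\sum_jz_j\circ E_j$ and $X'=\sum_jz_j\circ E'_j$, using the same syndromes and independent maps from $\nu_i$. Averaging Eq.~\eqref{eq:ruzsa} gives $2y_l\le y_{l-1}+e_{i+1}$. Hence $e_i\le e_{i+1}+CM2^{-J}$. Taking $J=O(\Lambda)$ proves the proposition.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:thin}]
Write $\cP=c\cP'+(1-c)\cP''$ with a constant $c>0$. By the Chernoff bound, at least $m$ of the $C\Lambda m$ sites draw from $\cP'$, except with probability $e^{-cC\Lambda/8}$. In that event the deficiency is at most that of these sites alone, whose expectation is at most $\Delta_t(\cP',m)$. Otherwise it is at most $M\log|G|$. Now take $C$ large.
\end{proof}

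\subsection{The commutators never run out}

\begin{fact}[Thompson \cite{Thompson}]
Every minimal simple group is one of the following: $\mathrm{PSL}_2(2^f)$ with $f$ prime; $\mathrm{Sz}(2^f)$ or $\mathrm{PSL}_2(3^f)$ with $f$ an odd prime; $\mathrm{PSL}_2(p)$ with $p>3$ prime; or $\mathrm{PSL}_3(3)$.
\end{fact}

\begin{proof}[Proof of Prop.~\ref{prop:chain}]
We use the standard subgroup structure of these groups \cite{Huppert,Suzuki}. Each has a single class of involutions.

For elements of prime order, write $a\to a'$ if there is an affine test subgroup $A\langle a\rangle$ with $a'\in A$. Suppose $a$ normalizes, but does not centralize, an elementary abelian group of coprime order. By Maschke's theorem, $a\to a'$ for some $a'$ in that group. Since the involutions are conjugate, it suffices to find a nonempty path from an involution to an involution.

In $\mathrm{PSL}_2(2^f)$ and $\mathrm{Sz}(2^f)$, an involution inverts a cyclic subgroup of order $2^f-1$. Each nontrivial element of this subgroup acts without nontrivial fixed points on the center of a Sylow $2$-subgroup, which is elementary abelian. This gives a path of length two.

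The group $\mathrm{PSL}_2(p)$ contains the alternating group $A_4$. Its elements of order $3$ lie in cyclic tori with dihedral normalizers, so they are inverted by involutions. This gives a path from an involution to an element of order $3$, and from there into the four-group of $A_4$. In $\mathrm{PSL}_3(3)=\mathrm{SL}_3(3)$, the signed permutation matrices of determinant one form $S_4$, which contains such a path.

In $\mathrm{PSL}_2(3^f)$, the diagonal subgroup has odd order $(3^f-1)/2>1$ and is inverted by an involution. It acts faithfully on the upper unitriangular subgroup, which is an elementary abelian $3$-group. Each nontrivial element of that subgroup is conjugate under $\mathrm{PGL}_2(3^f)$ to an element of $\mathrm{PSL}_2(3)\cong A_4$. It therefore acts nontrivially on a four-group. This gives a path of length three.
\end{proof}

\section{Extension to arbitrarily many rounds}\label{sec:many}

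We do not prove Theorem~\ref{thm:all} without a bound on rounds. We can, however, rule out the key step of Ref.~\cite{LGFJ} for any number of rounds. That step finds a set of copies on which $G$ acts commutatively at every site.

Let $P\ne1$ be a perfect subgroup of a non-solvable $G$. It must act trivially whenever $G$ acts commutatively. For a set $S$ of copies, let $g^S$ apply $g$ to the copies in $S$ at one site. Define
\begin{equation}
\Pi_S=\E_{g\in P}\,g^S,\qquad\kappa(S)=\sum_{n=1}^N\big(1-\tr\sigma_n\Pi_S\big).
\end{equation}
An analogue of a Bell-resolvable set would have $\kappa(S)=0$.

\begin{thm}[No transversal abelianization]\label{thm:many}
For each non-solvable $G$ there is $c>0$ such that the following holds for large $N$. Run a transversal protocol with any finite number of rounds on $M\le N^{c\log N/\log\log N}$ coset states of the trivial subgroup. With probability at least $1-e^{-\sqrt N}$, every nonempty $S$ has $\kappa(S)>\sqrt N$ at all times.
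\end{thm}

The proof shrinks supports by taking commutators, as in Barrington's theorem \cite{Barrington} and in bounds on transversal logical gates \cite{JKY}.

\begin{proof}
\emph{Intersections are cheap.} For one site, write $\|X\|_\sigma=\|X\sigma^{1/2}\|_2$ and $\epsilon(S)=\max_{g\in P}\|g^S-I\|_\sigma$. Then
\begin{equation}
\|I-\Pi_S\|_\sigma\le\epsilon(S)\le2\|I-\Pi_S\|_\sigma .
\end{equation}
For unitaries, $\|uu'-I\|_\sigma\le\|u-I\|_\sigma+\|u'-I\|_\sigma$. Every element of $P$ is a product of boundedly many commutators. We also have $[g^S,g'^{S'}]=[g,g']^{S\cap S'}$ and $g^{S\setminus S'}=g^S(g^{S\cap S'})^{-1}$. Squaring and summing over sites gives
\begin{equation}\label{eq:cap}
\kappa(S\cap S'),\ \kappa(S\setminus S')\le C\big(\kappa(S)+\kappa(S')\big).
\end{equation}
Let $k=\lfloor\frac14\log_2N\rfloor$. Any $k$ sets $S_1,\dots,S_k$ cut a set $S_0$ into $2^k$ cells. Apply Eq.~\eqref{eq:cap} along a balanced binary tree. Each cell then has $\kappa\le k^{C_1}\max_{0\le i\le k}\kappa(S_i)$, for a constant $C_1\ge1$.

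\emph{There are few cheap sets.} Put $\theta_j=\frac N2(8k^{C_1})^{-j}$. Let $\mathcal B_j$ be the event that, at some time, a nonempty $S$ with $|S|<2^{kj}$ has $\kappa(S)\le\theta_j$. The event $\mathcal B_0$ is impossible. For $J=\lceil\log_2(M+1)/k\rceil$ and small $c$, we have $\theta_J\ge\sqrt N$. So it suffices to bound $\Pr[\mathcal B_J]$.

Fix $1\le j\le J$ and put $\theta=8\theta_j$. At a time when $\mathcal B_{j-1}$ has not occurred, consider the nonempty sets with $|S|<2^{kj}$ and $\kappa(S)\le\theta$. This family cannot shatter $2^k$ points. If it did, $k$ members would cut some member into $2^k$ nonempty cells, and the smallest cell would witness $\mathcal B_{j-1}$. By the Sauer--Shelah lemma \cite{Sauer}, the family has at most $(M+1)^{2^k}$ members.

\emph{There are few opportunities.} Call time zero a checkpoint. Declare a new checkpoint as soon as $\sum_n\|\sigma_n-\sigma'_n\|_1\ge1$, where $\sigma'_n$ is the state at the previous checkpoint.

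By Eq.~\eqref{eq:mart}, the expected drop in total von Neumann entropy until the next checkpoint, or the end of the protocol, equals $\E\sum_nD(\sigma_n\|\sigma'_n)$. When a checkpoint is reached, Pinsker's inequality makes this sum at least $1/(2N)$. The initial entropy is $NM\log|G|$. So the expected number of checkpoints is at most $CN^2M$.

\emph{Each opportunity is unlikely to succeed.} A move changes only one site, so $\kappa(S)$ varies by at most $2$ between one checkpoint and the next. Initially $\kappa(S)\ge N/2>\theta$. Before it can reach $\theta_j$, it must therefore lie in $[\theta-2,\theta]$ at some checkpoint.

The product $\prod_n\frac12(1+\tr\sigma_n\Pi_S)$ is a martingale, and it lies between $2^{-\kappa(S)}$ and $e^{-\kappa(S)/2}$. By Doob's inequality, the probability that $\kappa(S)$ reaches $\theta/8$ after such a checkpoint is at most $2^{\theta/8}e^{1-\theta/2}\le e^{-2\sqrt N}$.

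A union bound over levels, checkpoints and sets now gives
\begin{equation}
\Pr[\mathcal B_J]\le J\cdot CN^2M\,(M+1)^{N^{1/4}}e^{-2\sqrt N}\le e^{-\sqrt N}.
\end{equation}
\end{proof}

\section{Conclusion}

For a nilpotent group, a constant number of transversal rounds detects a hidden subgroup from polynomially many coset states. For a non-solvable group, no choice of local measurements lets a constant number of rounds identify the subgroup from so few copies. A sample-efficient algorithm must use quantum resources across sites, or a growing amount of feed-forward.

Three questions remain. First, Theorem~\ref{thm:many} excludes only the abelianization strategy, so a sample-efficient transversal learner with many rounds is not ruled out. Second, our results do not settle solvable groups that are not nilpotent, such as $S_3$. Third, our hard instances are mixed, and we claim no lower bound when the input is promised to be pure.

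\end{document}
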